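# Universality for random submatrices of pseudorandom matrices, and uniform sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a symmetric matrix whose entries are equidistributed over rectangles and whose spectral and column norms are suitably bounded. We prove that a large random principal submatrix, on a vanishing fraction of the indices, has asymptotically the same minimax statistics over bounded vectors as a matrix with independent entries. No convexity is required. For example, the Parisi constant governs the maximum cut of such a subgraph of a Paley graph. We also draw a proportional number of independent atoms from a dictionary of near-minimal norm on which quadratic forms concentrate. On any set of flat vectors, the resulting matrix is asymptotically bounded below as well as a Gaussian matrix is. If the atoms also have bounded marginal moments of some order above four, then $\ell_1$ minimization recovers all sparse vectors up to the Gaussian threshold.

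## 1. Introduction

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_{p\to q}$ for the $\ell_p$ to $\ell_q$ operator norm. Set $\mathbb E_2Z=(\mathbb E|Z|^2)^{1/2}$. All objects belong to sequences of growing dimension. The constant $C$ does not depend on the dimension, and *whp* means with probability tending to one.

Tropp [24] bounds the spectral norm of a principal submatrix of a hollow matrix $H$, sampled at rate $\delta$. Up to logarithms, the bound involves $\delta\|H\|$, $\sqrt\delta\|H\|_{1\to2}$, and the largest entry. The middle quantity is the size one would predict if the sampled entries were independent. We show that, for pseudorandom $H$, this prediction is asymptotically exact for a large class of statistics.

A *minimax statistic of order $r$* is a function of a $k\times k$ matrix of the form
$$F(A)=\operatorname*{op}_{s_1\in\mathcal S_1}\cdots\operatorname*{op}_{s_r\in\mathcal S_r}\Big[c(s)+\sum_{l=1}^r\langle x_l(s),Ay_l(s)\rangle\Big].\tag{1}$$
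Here each op is a maximum or a minimum, $|\mathcal S_i|\le e^{rk}$, the vectors $x_l(s),y_l(s)$ lie in $[-1,1]^k$, and $c(s)$ is any real number. Examples are the $\infty\to1$ norm, the maximum cut, the minimum bisection and the independence number.

**Theorem 1.1** (Random principal submatrices). *Let $H$ be a real symmetric $n\times n$ matrix with zero diagonal. Let $\nu$ be the empirical law of its $n^2$ entries, with characteristic function $\hat\nu$. Suppose that $k\to\infty$, $\delta=k/n\to0$, and*
$$\delta\|H\|+\sqrt\delta\|H\|_{1\to2}=O(1),\qquad \big\|\big(e^{ith_{xy}}-\hat\nu(t)\big)_{x,y}\big\|_{\infty\to1}=o(n^2/k)\quad\text{for each }t\in\mathbb R.\tag{2}$$
*Let $A$ be the principal submatrix on a uniformly random list of $k$ distinct indices. Let $W$ be a symmetric $k\times k$ matrix with zero diagonal and independent entries of law $\nu$ above it. For any minimax statistics $F$ of fixed order,*
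$$k^{-1}\big(F(A)-\mathbb EF(W)\big)\to0\quad\text{in probability}.$$

The theorem covers normalized conference matrices for every growing $k=o(n)$. It also covers regular graphs whose nontrivial eigenvalues are negligible beside the degree, sampled down to bounded average degree.

For dictionaries, we consider a random unit vector $X\in\mathbb R^m$, the *atom*, such that
$$\|\mathbb EXX^{\mathsf T}\|=O(1/m),\qquad \chi:=\sup_{\|B\|\le1}\mathbb E\big|\langle X,BX\rangle-m^{-1}\operatorname{tr}B\big|\to0.\tag{3}$$
Conditions of this kind are the usual hypothesis for the Marchenko–Pastur law [2]. They hold for a random column of any real equiangular tight frame whose redundancy tends to infinity.

Let $\Psi$ have $k$ independent copies of $X$ as columns, where $k/m\to\alpha\in(0,\infty)$. Let $G$ be an $m\times k$ matrix of independent $N(0,1/m)$ entries, and put $g(\Sigma)=\mathbb E\inf_{x\in\Sigma}\|Gx\|$.

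**Theorem 1.2** (Random subdictionaries). *Assume (3). For each $\varepsilon>0$ there is $\theta=\theta(\varepsilon,\alpha)>0$ with the following property. Fix $M$, and let $\Sigma$ be a nonempty set of vectors with $\|x\|\le1$ and $\|x\|_\infty\le M/\sqrt m$. Then whp*
$$\|\Psi(x+u)\|\ge g(\Sigma)-\varepsilon$$
*for all $x\in\Sigma$ and all $u$ whose support has at most $\theta m$ elements and is disjoint from the support of $x$.*

Taking $u=0$ extends Gordon's escape theorem [11] to $\Psi$, with its sharp constant, for sets of flat vectors. Say that $\Psi$ *recovers* $x$ if $x$ is the unique minimizer of $\|z\|_1$ subject to $\Psi z=\Psi x$.

**Theorem 1.3** (Uniform recovery). *Assume (3) and $\alpha>1$. Assume also that $\mathbb E|\langle v,X\rangle|^p\le Cm^{-p/2}\|v\|^p$ for all $v$ and some fixed $p>4$. Let $0<\rho'<\rho$. If whp $G$ recovers every $\rho m$-sparse vector, then whp $\Psi$ recovers every $\rho'm$-sparse vector.*

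For bounded matrices, Rudelson and Vershynin [22] bounded the sampling term in the cut norm by $O(k^{3/2})$. The same order was recently established for the error in the sampled maximum cut [3,4]. Theorem 1.1 identifies this term for pseudorandom matrices. Exact answers were known for independent entries [6] and for random graphs [7].

For nearly deterministic matrices, universality has been studied for convex regression [10] and for basis pursuit on a random support [21]. Theorem 1.3 treats all supports at once. Explicit thresholds for that problem were known for Gaussian matrices [9] and for independent entries [20]. For independent columns, the results of [1,12] reach an unspecified multiple of $m$.

Our replacement step follows Montanari and Saeed [19], who assume Gaussian marginals throughout the parameter set. The main work here is to prove uniform statements of that type, Theorems 3.2 and 4.1. The preliminary estimates use the decoupling and symmetrization pattern of [22,24].

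## 2. Preliminaries

For $0<\theta\le1$, let $Q_\theta=\{a\in[-1,1]^k:\|a\|_1\le\theta k\}$. The symbols $\epsilon_i$ denote independent random signs. We use symmetrization and contraction as in [18, Lem. 6.3, Thm. 4.12].

**Proposition 2.1** (Few summands). *Let $Z_1,\dots,Z_k$ be independent random vectors in a Euclidean space. Suppose that $\|Z_j\|\le1$ and $\mathbb E\langle Z_j,v\rangle^2\le\Lambda\|v\|^2/k$ for all $v$, where $\Lambda\ge1$. Then $N=\max_{a\in Q_\theta}\|\sum_ja_jZ_j\|$ satisfies $\mathbb EN^2\le34\Lambda\sqrt\theta\,k$.*

*Proof.* Let $I$ be a uniformly random subset of $[k]$, and put $\mathcal V=\{\sum_{j\notin I}a_jZ_j:a\in Q_\theta\}$. Expanding the square gives
$$N^2\le\theta k+4\,\mathbb E_I\max_{a\in Q_\theta,\,v\in\mathcal V}\sum_{i\in I}a_i\langle Z_i,v\rangle\le\theta k+8\Lambda\theta k+4\,\mathbb E_I\max_{v\in\mathcal V}\sum_{i\in I}\big(|\langle Z_i,v\rangle|-2\Lambda\big)_+.$$
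Condition on $I$ and on the vectors outside $I$. Since $(|t|-2\Lambda)_+\le t^2/(8\Lambda)$, the last sum has mean at most $\|v\|^2/8$. Moreover, $\|v\|\le N$ on $\mathcal V$. By symmetrization and contraction, the centered sum contributes at most
$$2\,\mathbb E\max_{v\in\mathcal V}\Big\langle\sum_{i\in I}\epsilon_iZ_i,v\Big\rangle\le2\sqrt{\theta k}\,\Big(\mathbb E\sum_{j\notin I}\Big\langle\sum_{i\in I}\epsilon_iZ_i,Z_j\Big\rangle^2\Big)^{1/2}\le2\sqrt{\theta\Lambda}\,k.$$
Hence $\mathbb EN^2\le17\Lambda\sqrt\theta\,k+\frac12\mathbb EN^2$. □

We truncate with $\phi_K(t)=K\sin(t/K)$, where $K\ge1$. It obeys $|t-\phi_K(t)|\le\min\{2|t|,t^2/K\}$.

**Proposition 2.2** (Truncation). *Let $\mathcal T$ be a random subset of $\mathbb R^k$, and put $N_\theta=\sup_{t\in\mathcal T}\max_{a\in Q_\theta}\langle a,t\rangle$. If $\mathbb E_2N_\theta\le C\theta^{1/4}k$ for all $\theta$, then*
$$\mathbb E\sup_{t\in\mathcal T}\sum_j|t_j-\phi_K(t_j)|\le C'K^{-1/7}k.$$

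*Proof.* Apart from the $\lfloor\theta k\rfloor$ largest, the coordinates of $t$ have modulus at most $N_\theta/(\theta k)$. The sum is therefore at most $2N_\theta+N_\theta^2/(\theta^2kK)$. Take $\theta=K^{-4/7}$. □

Next, let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_r$ be finite, and write val for a succession of maxima and minima as in (1). Let $\mathcal K$ be a convex set, symmetric about the origin. For iid random vectors $\xi_1,\dots,\xi_b$, set
$$V=\operatorname{val}\Big[c(s)+\sum_{j=1}^b\sum_{l=1}^{2r}a_{jl}(s)\,\phi_K(\langle v_l(s),\xi_j\rangle)\Big],\qquad|a_{jl}(s)|\le M,\quad v_l(s)\in\mathcal K.$$
Define $V'$ in the same way from another iid sequence $\xi'_j$.

**Proposition 2.3** (Replacement). *Given $r,K,M,\lambda,\varepsilon>0$, there are $q$ and $C$, depending only on these numbers, such that*
$$\max\Big\{|\mathbb EV-\mathbb EV'|,\ \lambda^{-1}\big|\log\mathbb Ee^{-\lambda V}-\log\mathbb Ee^{-\lambda V'}\big|\Big\}\le\varepsilon(b+\log|\mathcal S|)+Cb\Delta,$$
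*where $\Delta=\sup_{v\in q\mathcal K}|\mathbb Ee^{i\langle v,\xi_1\rangle}-\mathbb Ee^{i\langle v,\xi'_1\rangle}|$.*

*Proof.* Let $\beta=2/\varepsilon$. Replace each maximum or minimum by $\pm\beta^{-1}\log\sum\exp(\pm\beta\,\cdot)$, and call the result $\operatorname{val}_\beta$. This changes each of $V,V'$ by at most $\beta^{-1}\log|\mathcal S|$.

Exchange the vectors one at a time. Write $z(s)$ for the term being exchanged, and condition on the remainder $f(s)$. We have $|z|\le L:=2rMK$. The increment
$$\Gamma(z)=\operatorname{val}_\beta(f+z)-\operatorname{val}_\beta(f)$$
is a composition of $r$ maps of the form $z\mapsto\pm\beta^{-1}\log\sum_{s_i}w(s_i)e^{\pm\beta z}$. Here $w$ is a probability vector determined by $f$ and the earlier coordinates of $s$. All intermediate values of $z$ lie in $[-L,L]$.

Call the sum of the moduli of the coefficients of a polynomial its weight. Weight is submultiplicative and convex. Replace each exponential and logarithm by a polynomial approximant on a slightly larger interval, choosing the accuracies from the outside inward. For any $\varepsilon'>0$, this approximates both $\Gamma$ and $e^{-\lambda\Gamma}$ within $\varepsilon'$ on $[-L,L]^{\mathcal S}$. The approximating polynomials have degree at most $q$ and weight at most $C'$, where $q$ and $C'$ do not depend on $f$ or $\mathcal S$.

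Each monomial in the values $z(s)$ is a combination of exponentials $e^{i\langle v,\xi_j\rangle}$ with $v\in q\mathcal K$. The moduli of its coefficients sum to at most $L^q$, if we take $M\ge1$ as we may. So the exchange alters $\mathbb E\Gamma$ and $\mathbb Ee^{-\lambda\Gamma}$ by at most $2\varepsilon'+C'L^q\Delta$.

Since $e^{-\lambda\Gamma}\ge e^{-\lambda L}$, it alters $\log\mathbb Ee^{-\lambda\Gamma}$ by at most $e^{\lambda L}$ times this amount. Choose $\varepsilon'$ small, remove the conditioning, and sum over the $b$ exchanges. □

## 3. Random principal submatrices

Assume (2). For now, sample with replacement: $A=(h(\pi_i,\pi_j))$, where $h(x,y)=h_{xy}$ and the $\pi_j$ are independent and uniform on $[n]$. Let $Y$ be a further uniform index.

Regard $\sqrt k\,h(\cdot,\pi_j)$ as a vector in $L_2$ of the uniform measure. Its norm is at most $\sqrt\delta\|H\|_{1\to2}$, and its second moment operator has norm at most $(\delta\|H\|)^2/k$. Also, $\nu$ has mean and second moment $O(1/k)$. Let $w_j$ be independent with law $\nu$. Proposition 2.1 and a direct calculation give
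$$\mathbb E\max_{a\in Q_\theta}\mathbb E_Y\Big(\sum_ja_jh(Y,\pi_j)\Big)^2\le C\sqrt\theta,\qquad\max_{a\in Q_\theta}\mathbb E\Big(\sum_ja_jw_j\Big)^2\le C\theta.\tag{4}$$

**Lemma 3.1.** *Let $B$ be $A$ or $W$, and let $B_I$ retain only the entries in $I\times I$. Then $\mathbb E_2\max_{a\in Q_\theta}\|B_Ia\|_1\le C\theta^{1/4}|I|$.*

*Proof.* The matrix $B_I$ is four times the average of its restrictions to $J\times(I\setminus J)$ over $J\subset I$. Fix $J$, and condition on the indices outside $J$. The rows $\xi_i$ of this rectangle are then iid.

By (4), the maximum conditional mean of $\sum_i|\langle\xi_i,a\rangle|$ has $L_2$ norm at most $C\theta^{1/4}|I|$. By symmetrization and contraction, the centered part contributes at most $4\sqrt{\theta k}\,\mathbb E_2\|\sum_i\epsilon_i\xi_i\|\le C\sqrt\theta\,|I|$. □

The next result says that a fresh row looks like a row of $W$ in all bounded directions simultaneously. This includes directions chosen after seeing the sample.

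**Theorem 3.2.** *For each fixed $q\ge1$,*
$$\mathbb E\sup_{a\in[-q,q]^k}\Big|\mathbb E_Y\exp\Big(i\sum_ja_jh(Y,\pi_j)\Big)-\prod_j\hat\nu(a_j)\Big|\to0.$$

*Proof.* Fix $\theta\in(0,1/2]$ and the grid $\mathcal Z=\theta\mathbb Z\cap[-q,q]$. Let $\eta$ be $k/n^2$ times the maximum over $t\in\mathcal Z$ of the $\infty\to1$ norm in (2). Then $\eta\to0$.

Given $a\in\mathcal Z^k$, we construct $a'$ one coordinate at a time. Put
$$\psi_j(y)=\exp\Big(i\sum_{l\le j}a'_lh(y,\pi_l)\Big),\qquad e_j=\mathbb E_Y\Big[\psi_{j-1}(Y)\big(e^{ia_jh(Y,\pi_j)}-\hat\nu(a_j)\big)\Big].$$
If $|e_j|\le\theta/k$, set $a'_j=a_j$. Otherwise, *delete* the coordinate by setting $a'_j=0$. In either case,
$$|\mathbb E_Y\psi_j-\hat\nu(a_j')\,\mathbb E_Y\psi_{j-1}|\le\theta/k.$$
Summing over $j$ yields $|\mathbb E_Y\psi_k-\prod_j\hat\nu(a'_j)|\le\theta$.

The function $\psi_{j-1}$ has modulus one and depends only on $\pi_1,\dots,\pi_{j-1}$. Given these indices, $|e_j|$ has mean at most $\eta/k$, so deletion has probability at most $\eta/\theta$. The probability that some $a\in\mathcal Z^k$ suffers at least $\theta k$ deletions is thus at most
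$$(2|\mathcal Z|)^k(\eta/\theta)^{\theta k},$$
which tends to zero.

Outside this event, take any $a\in[-q,q]^k$. Round it toward zero into $\mathcal Z^k$, and then form $a'$. We have $(a-a')/q\in Q_{2\theta}$. By (4), passing from $a'$ to $a$ changes both characteristic functions by at most $Cq\theta^{1/4}$, after taking the supremum and the expectation. Let $k\to\infty$ and then $\theta\to0$. □

*Proof of Theorem 1.1.* Note that $|F(B)-F(B')|\le r\|B-B'\|_{\infty\to1}$. Divide $[k]$ into a fixed number $b$ of nearly equal blocks $I_1,\dots,I_b$, and erase the diagonal blocks of $A$ and $W$. By Lemma 3.1, this changes $\mathbb EF$ by at most $Cb^{-1/4}k$.

Define hybrid matrices $A^{(t)}$ as follows. For $u'<u$, the entries joining $I_u$ to $I_{u'}$ come from $A$ if $u\le t$, and from an independent $W$ otherwise. The first and last hybrids are the erased versions of $W$ and $A$.

The matrices $A^{(t)}$ and $A^{(t-1)}$ differ only on $I_t\times J$ and its transpose, where $J=I_1\cup\dots\cup I_{t-1}$. Condition on $(\pi_j)_{j\in J}$ and on the entries of $W$ outside these rectangles. In both matrices, the rows $\xi_i$ of $I_t\times J$ are iid and all other entries are fixed. Each bilinear form in (1) depends on these rows through
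$$\sum_{i\in I_t}\big(x_i\langle y_J,\xi_i\rangle+y_i\langle x_J,\xi_i\rangle\big).$$

Apply $\phi_K$ to these inner products. By Lemma 3.1, the symmetry of $A$ and $W$, and Proposition 2.2, the expected cost is at most $CK^{-1/7}k$. Now use Proposition 2.3 with $\mathcal K=[-1,1]^J$. Theorem 3.2 gives $\mathbb E\Delta\to0$, and $\log|\mathcal S|\le r^2k$. Consequently,
$$\limsup k^{-1}|\mathbb EF(A)-\mathbb EF(W)|\le Cb^{-1/4}+Cb\,(K^{-1/7}+\varepsilon).$$
Let $\varepsilon\to0$, then $K\to\infty$, and then $b\to\infty$. We obtain $\mathbb EF(A)=\mathbb EF(W)+o(k)$.

The Efron–Stein inequality gives $\operatorname{Var}F(W)=O(k)$. The function $\max\{F,\mathbb EF(W)\}$ is a minimax statistic of order $r+1$, so the preceding conclusion applies to it as well. It follows that $\mathbb E|F(A)-\mathbb EF(W)|=o(k)$.

To obtain distinct indices, draw $2k$ independent ones. The expected number of coinciding pairs is $O(k^2/n)=o(k)$. Replace each repetition among the first $k$ by the first unused value among the last $k$. Whp this succeeds with $o(k)$ replacements.

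The rule commutes with permutations of $[n]$, so a successful outcome is a uniform list of distinct indices. Only $o(k)$ rows and columns have changed. Lemma 3.1, applied to the sample of size $2k$, shows that $F/k$ changes by $o(1)$ in probability. □

Let $P_*\approx0.763$ be the Parisi constant [23]. It is the limit of $k^{-3/2}\mathbb E\max_{x\in\{\pm1\}^k}\sum_{i<j}\epsilon_{ij}x_ix_j$ for independent signs $\epsilon_{ij}$ [6].

**Corollary 3.3** (Sign matrices). *Let $S$ be symmetric, with zero diagonal and $\pm1$ entries elsewhere. Suppose that $k\to\infty$ and $\|S\|=o(n/\sqrt k)$. For a uniformly random $k$-subset $T$,*
$$k^{-3/2}\max_{x\in\{\pm1\}^T}\langle x,S_Tx\rangle\to2P_*\quad\text{in probability}.$$
*Whp, the graph on $T$ with edges $\{s_{ij}=1\}$ has maximum cut $k^2/8+(P_*/4+o(1))k^{3/2}$.*

*Proof.* Since $\|S\|^2\ge n-1$, we have $k=o(n)$. Take $H=S/\sqrt k$. The matrix with entries $e^{ith_{xy}}$ differs from a constant matrix by
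$$i\sin(t/\sqrt k)\,S+\big(1-\cos(t/\sqrt k)\big)I,$$
and (2) follows.

The law $\nu$ is within $o(k^{-1/2})$ in total variation of a fair sign divided by $\sqrt k$. We may therefore replace $W$ by a matrix of such signs, at expected cost $o(k)$. This proves the first claim.

Eight times the size of the cut defined by $x$ equals
$$k^2-\langle\mathbf1,x\rangle^2+\langle\mathbf1,S_T\mathbf1\rangle-\langle x,S_Tx\rangle.$$
For independent fair signs, a random maximizer of the last term is uniform on the cube, by symmetry. At that point the two middle terms are $O(k)$ in mean. Apply Theorem 1.1. □

For Paley graphs, $\|S\|\le\sqrt n$, so every growing $k=o(n)$ is allowed. Some restriction on $k$ is necessary: when $k\ge n/2$, the quadratic form is at most $\sqrt2\,k^{3/2}<2P_*k^{3/2}$.

**Corollary 3.4** (Expanders). *Consider $d$-regular graphs on $n$ vertices whose nontrivial eigenvalues are $o(d)$ in modulus. Suppose that $k\to\infty$ and $kd/n=O(1)$. Whp, each of the following parameters of a random induced $k$-vertex subgraph is within $o(k)$ of its mean for the Erdős–Rényi graph $G(k,d/n)$: the independence number, maximum cut, minimum bisection and domination number.*

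*Proof.* The hypotheses force $d\to\infty$, so $k=o(n)$. For the adjacency matrix $H$, the matrix in (2) equals $(e^{it}-1)(H-\frac dn\mathbf1\mathbf1^{\mathsf T})$. Its $\infty\to1$ norm is $o(nd)$, as required. The norm bounds in (2) follow from $\delta d=O(1)$.

Cuts are visibly of the form (1). With $x,y\in\{0,1\}^k$, the independence and domination numbers are
$$\max_x\big[\langle\mathbf1,x\rangle-\langle x,Ax\rangle\big]\quad\text{and}\quad\min_x\max_y\big[\langle\mathbf1,x\rangle+\langle y,\mathbf1-x-Ax\rangle\big].\qquad□$$

## 4. Non-Gaussian directions of a random atom

Under (3), most marginals of $X$ are nearly Gaussian [8]. For Theorem 1.2 we need a large *convex* set of such directions. We obtain it by showing that every exceptional direction correlates with a member of one subexponential family.

**Theorem 4.1.** *Assume (3). For all $R,\gamma>0$, there are $\kappa>0$ and finite sets $\mathcal N$ of unit vectors, with $|\mathcal N|\le e^{o(m)}$, such that*
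$$\|v\|\le R\sqrt m\ \text{ and }\ \max_{u\in\mathcal N}|\langle u,v\rangle|\le\kappa\sqrt m\quad\Longrightarrow\quad\big|\mathbb Ee^{i\langle v,X\rangle}-e^{-\|v\|^2/2m}\big|\le\gamma.$$

We begin with two consequences of (3). Let $X'$ be an independent copy of $X$.

**Lemma 4.2.** *Uniformly over complex functions $w$ with $|w|\le1$,*
$$\big\|\mathbb E\,w(X)(mXX^{\mathsf T}-I)\big\|_{\rm F}=o(\sqrt m).$$
*Moreover, $\mathbb E|\langle X,X'\rangle|^3=o(1/m)$.*

*Proof.* Split the spectrum of a symmetric matrix $B$ at modulus $\tau$. The large part has nuclear norm at most $\|B\|_{\rm F}^2/\tau$. Thus (3) gives
$$\mathbb E\big|\langle X,BX\rangle-m^{-1}\operatorname{tr}B\big|\le\inf_{\tau>0}\Big(\tau\chi+\frac{C\|B\|_{\rm F}^2}{\tau m}\Big)\le C\sqrt{\chi/m}\,\|B\|_{\rm F}.$$
The first claim follows by duality.

For the second, take $B=\sum_{j\le m}\epsilon_jX_jX_j^{\mathsf T}$, where the $X_j$ are independent copies of $X$. Then $\mathbb E\|B\|_{\rm F}^2=m$ and $\mathbb E|\operatorname{tr}B|\le\sqrt m$. Writing $t_j=\langle X,X_j\rangle^2$, we obtain
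$$\mathbb E\max_jt_j\le\mathbb E\Big|\sum_j\epsilon_jt_j\Big|\to0.$$
Also $\mathbb E(\sum_jt_j)^2\le C$, because $t_j\le1$ and $\mathbb E[t_j\mid X]\le C/m$. By Cauchy–Schwarz, $\mathbb E\sum_jt_j^{3/2}\to0$. □

*Proof of Theorem 4.1.* Measure the failure of Gaussian integration by parts with the vector
$$D(v)=\mathbb E\big[(mX-iv)e^{i\langle v,X\rangle}\big]\in\mathbb C^m.$$
For $\|v\|\le R\sqrt m$, (3) gives $\|D(v)\|\le C_1\sqrt m$.

*Step 1: $D(v)$ can be read from a very noisy copy of $v$.* Let $z$ be a standard Gaussian vector. We claim that, for every fixed $\sigma>0$,
$$\sup_{\|v\|\le R\sqrt m}\mathbb E_z\big\|e^{\sigma^2/2}D(v+\sigma z)-D(v)\big\|=o(\sqrt m).\tag{5}$$
Put $w=e^{i\langle v,X\rangle}$ and $\mathcal E=e^{i\sigma\langle z,X\rangle+\sigma^2/2}$. The difference in (5) equals
$$m\,\mathbb E_X\big[Xw(\mathcal E-1-i\sigma\langle z,X\rangle)\big]+i\sigma\,\mathbb E_X\big[w(mXX^{\mathsf T}-I)\big]z-i(v+\sigma z)\,\mathbb E_X\big[w(\mathcal E-1)\big].$$
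Write $t=\langle X,X'\rangle$, and let $\mathcal E'$ correspond to $X'$. Then $\mathbb E_z\mathcal E\overline{\mathcal E'}=e^{\sigma^2t}$.

By Lemma 4.2, the first term has mean square at most
$$m^2\,\mathbb E\big|t(e^{\sigma^2t}-1-\sigma^2t)\big|\le C_\sigma m^2\,\mathbb E|t|^3=o(m).$$
The second term has mean square $o(m)$, by the same lemma. In the third, the scalar factor has mean square at most $\mathbb E|e^{\sigma^2t}-1|\to0$, while $\mathbb E_2\|v+\sigma z\|=O(\sqrt m)$. This proves (5).

*Step 2: the range of $D$ has small entropy.* We use the Gaussian shift argument behind the dual Sudakov inequality [18, §3.3]. Its use here was suggested by Latała's treatment of Gaussian chaos [17].

Fix $\varepsilon>0$. Take a maximal $\varepsilon\sqrt m$-separated family $D(v_1),\dots,D(v_N)$ with $\|v_l\|\le R\sqrt m$. The sets
$$E_l=\big\{y:\|e^{\sigma^2/2}D(y)-D(v_l)\|<\varepsilon\sqrt m/2\big\}$$
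are disjoint. For large $m$, (5) gives $\mathbb P(v_l+\sigma z\in E_l)\ge1/2$ for every $l$.

The density of $v_l+\sigma z$ relative to $\sigma z$ has second moment $e^{\|v_l\|^2/\sigma^2}$. By Cauchy–Schwarz,
$$\mathbb P(\sigma z\in E_l)\ge\tfrac14e^{-R^2m/\sigma^2}.$$
Therefore $N\le4e^{R^2m/\sigma^2}$. Since $\sigma$ is arbitrary, $\log N=o(m)$.

*Step 3: integration along a ray.* Let $\mathcal N$ consist of the normalized nonzero real and imaginary parts of the vectors $D(v_l)$. If $v$ meets the hypotheses of the theorem, then
$$|v^{\mathsf T}D(sv)|\le(R\varepsilon+2C_1\kappa)\,m\qquad(0\le s\le1).$$
As in the Stein–Tikhomirov method, $f(s)=\mathbb Ee^{is\langle v,X\rangle}$ satisfies
$$f'(s)+s\,\frac{\|v\|^2}{m}f(s)=\frac im\,v^{\mathsf T}D(sv),\qquad f(0)=1.$$
Integration gives $|f(1)-e^{-\|v\|^2/2m}|\le R\varepsilon+2C_1\kappa$. Choose $\varepsilon$ and $\kappa$ to make this at most $\gamma$. □

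## 5. Random subdictionaries

*Proof of Theorem 1.2.* Let $0<\varepsilon<1$, and abbreviate $g=g(\Sigma)\le1$. Set $R=3+\sqrt\alpha$ and $\lambda=\varepsilon^2/3$. For large $m$, we have $\mathbb P(\|G\|>R)\le e^{-m/2}$.

Choose $\theta\le\varepsilon^2/2$ so that, for large $m$, at most $e^{\lambda\varepsilon m/2}$ subsets $J\subset[k]$ have $|J|\le\theta m$. This choice involves only $\varepsilon$ and $\alpha$.

*Rounding and truncation.* Fix a failure probability $\omega>0$. Round the coordinates of each vector in $\sqrt m\,\Sigma$ toward zero, to multiples of a small constant $\zeta$. The resulting set $\mathcal A$ has $\log|\mathcal A|=O(m)$, and its elements obey $\|a\|\le\sqrt m$ and $\|a\|_\infty\le M$.

By Propositions 2.1 and 2.2, we can fix $\zeta$ and $K$ so that, with probability at least $1-\omega$,
$$\max_{\|e\|_\infty\le\zeta}\|\Psi e\|\le\varepsilon\sqrt m,\qquad\sup_{\|v\|\le R\sqrt m}\sum_j\big|\langle v,X_j\rangle-\phi_K(\langle v,X_j\rangle)\big|\le\frac{\varepsilon m}{M}.\tag{6}$$
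Here the $X_j$ are the columns of $\Psi$. We may also arrange that $\mathbb E\min_{a\in\mathcal A}\|Ga\|\ge(g-\varepsilon)\sqrt m$ and that $K\ge MR^4/\varepsilon$. The second bound in (6) then holds for the columns of $G$ whenever $\|G\|\le R$.

*Restricting the dual vector.* For $\kappa$ and $\mathcal N$ to be selected below, put
$$\mathcal K=\big\{v:\|v\|\le R\sqrt m,\ \max_{u\in\mathcal N}|\langle u,v\rangle|\le\kappa\sqrt m\big\}.$$
Fix $J$ with $|J|\le\theta m$ such that $\mathcal A_J=\{a\in\mathcal A:a_J=0\}$ is nonempty. Condition on the columns in $J$, and let $L_J$ be their span.

Let $\mathcal V$ be an $\varepsilon\sqrt m$-net of $\mathcal K\cap L_J^\perp$ that contains $0$ and has at most $(1+2R/\varepsilon)^m$ points. Define
$$V_J=\min_{a\in\mathcal A_J}\max_{v\in\mathcal V}\Big[2\sum_{j\notin J}a_j\phi_K(\langle v,X_j\rangle)-\|v\|^2\Big].$$
Define $V'_J$ by putting the columns of $G$ in place of the $X_j$ with $j\notin J$. Both quantities are nonnegative.

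The bound on $\log(|\mathcal A||\mathcal V|)$ is $O(m)$ regardless of $\kappa$ and $\mathcal N$. We may therefore first fix the tolerance in Proposition 2.3, which determines $q$ and $C$. We then choose $\kappa$ and $\mathcal N$ from Theorem 4.1, applied with radius $qR$ and with its constant $\kappa$ divided by $q$. This makes $\Delta$ as small as we wish, and we obtain
$$\mathbb Ee^{-\lambda V_J}\le e^{\lambda\varepsilon m}\,\mathbb Ee^{-\lambda V'_J}.\tag{7}$$

*The Gaussian problem.* Suppose that $\|G\|\le R$, and let $y=Ga$. We run orthogonal matching pursuit on $y$, starting from $L=L_J$. Let $v$ be the projection of $y$ on $L^\perp$. If $|\langle u,v\rangle|>\kappa\sqrt m$ for some $u\in\mathcal N$, adjoin $u$ to $L$ and repeat.

Each step lowers $\|v\|^2$ by at least $\kappa^2m$. After at most $R^2/\kappa^2$ steps, we reach $v\in\mathcal K\cap L_J^\perp$ with
$$2\langle v,y\rangle-\|v\|^2=\operatorname{dist}(y,L)^2.$$
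The final subspace belongs to a family of $e^{o(m)}$ subspaces that is independent of $G$. For large $m$, each has dimension at most $\varepsilon^2m$. Allowing for the net and the truncation,
$$V'_J\ge\min_L\min_{a\in\mathcal A}\operatorname{dist}(Ga,L)^2-(4R+2)\varepsilon m.$$

For fixed $L$, the projections of $G$ on $L$ and $L^\perp$ are independent. Evaluating $\|Ga\|$ at a minimizer for the second projection shows that
$$\mathbb E\min_a\operatorname{dist}(Ga,L)\ge\mathbb E\min_a\|Ga\|-\sqrt{\dim L}\ge(g-2\varepsilon)\sqrt m.$$
This minimum is a 1-Lipschitz function of $\sqrt m\,G$. It therefore falls below $(g-3\varepsilon)\sqrt m$ with probability at most $e^{-\varepsilon^2m/2}$.

Put $t=(g^2-(4R+8)\varepsilon)m$. A union bound over $L$ gives $\mathbb P(V'_J<t)\le e^{-\lambda m}$ for large $m$. Since $V'_J\ge0$ and $t\le m$, we conclude that $\mathbb Ee^{-\lambda V'_J}\le2e^{-\lambda t}$.

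*Conclusion.* By (7) and Markov's inequality,
$$\mathbb P(V_J\le t-2\varepsilon m)\le2e^{-\lambda\varepsilon m}.$$
The choice of $\theta$ permits a union bound over $J$. Since $\mathcal V\perp L_J$, on the event (6) we have
$$V_J\le\min_{a\in\mathcal A_J}\operatorname{dist}(\Psi a,L_J)^2+2\varepsilon m.$$
Take $J$ to be the support of $u$, and undo the rounding. With probability at least $1-\omega-o(1)$, every admissible pair satisfies
$$\|\Psi(x+u)\|\ge g-\sqrt{(4R+12)\varepsilon}-\varepsilon.$$
Since $\omega$ is arbitrary and does not affect $\theta$, renaming $\varepsilon$ completes the proof. □

To pass to sparse recovery, we use three known facts. Throughout, $k/m\to\alpha>1$.

- **(a)** A matrix recovers all $s$-sparse vectors if and only if $\|h_T\|_1<\frac12\|h\|_1$ for every nonzero kernel vector $h$ and every $|T|\le s$. If its restricted isometry constant of order $2s$ is at most $\eta<1$, then $\|h_T\|_1\le\sqrt2\,\eta(1-\eta)^{-1}\|h\|_1$ for such $h$ and $T$ [5].
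- **(b)** Under the moment hypothesis of Theorem 1.3, for each $\eta>0$ there is $\theta>0$ such that whp the restricted isometry constant of $\Psi$ of order $\theta m$ is at most $\eta$ [12].
- **(c)** There is $c_0>0$ such that whp the nonzero singular values of $G$ exceed $c_0$, and $\|h\|_1\ge c_0\sqrt k\,\|h\|$ on $\ker G$. The second assertion is Kashin's theorem [15].

*Proof of Theorem 1.3.* For $\tau<1/2$, let $\Sigma_0$ consist of the unit vectors with $\|x_T\|_1\ge\tau\|x\|_1$ for some $|T|\le\rho'm$. We first find $\tau$ and $c>0$ such that $g(\Sigma_0)\ge c$.

Suppose that (c) holds and that $x\in\Sigma_0$ has $\|Gx\|\le2c$, where $c\le c_0/4$. The projection $h$ of $x$ on $\ker G$ satisfies $\|h\|\ge1/2$ and $\|h-x\|_1\le\eta\|h\|_1$, where $\eta=4c/c_0^2$. Hence
$$\|h_{T^c}\|_1\le(1-\tau+2\eta)\|h\|_1.$$
Add to $T$ the $\lfloor(\rho-\rho')m\rfloor$ largest remaining coordinates. This multiplies the left side by at most $1-(\rho-\rho')/(2\alpha)$.

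For $\tau$ close to $1/2$ and $c$ small, less than half of the $\ell_1$ mass now lies outside $T$. By (a), $G$ then fails to recover some $\rho m$-sparse vector. Thus whp $\inf_{\Sigma_0}\|Gx\|\ge2c$, and $g(\Sigma_0)\ge c$ for large $m$.

Take $\theta$ from Theorem 1.2 with $\varepsilon=c/2$. By (a) and (b), we can decrease $\theta$ so that whp every $h\in\ker\Psi$ has at most a fraction $1/2-\tau$ of its $\ell_1$ mass on any $\theta m$ coordinates.

Suppose that $h\in\ker\Psi$ has $\|h\|_1=1$ and $\|h_T\|_1\ge1/2$, with $|T|\le\rho'm$. Write $h=x+u$, where $u$ retains the $\lfloor\theta m\rfloor$ largest coordinates. Then
$$\|x_T\|_1\ge\tau\ge\tau\|x\|_1,\qquad\|x\|\ge\tau/\sqrt k,\qquad\|x\|_\infty\le1/(\theta m).$$
So $x/\|x\|$ belongs to $\Sigma=\Sigma_0\cap\{\|\cdot\|_\infty\le M/\sqrt m\}$, where $M=2\sqrt\alpha/(\tau\theta)$. Since $g(\Sigma)\ge c$, Theorem 1.2 shows that whp no such $h$ exists. Fact (a) finishes the proof. □

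We close with examples. A *dictionary* is an $m\times n$ matrix $\Phi$ with unit columns. Its *coherence* $\mu$ is the largest modulus of an inner product of two distinct columns.

**Corollary 5.1.** *Suppose that $n/m\to\infty$, $\|\Phi\|^2=O(n/m)$, and $\mu\le(1+o(1))/\sqrt m$. Then Theorem 1.2 holds when $X$ is a uniformly random column of $\Phi$.*

*Proof.* The first condition in (3) is immediate. Put
$$\Gamma=\langle X,X'\rangle^2-1/m=\langle XX^{\mathsf T}-I/m,\ X'X'^{\mathsf T}-I/m\rangle.$$
Duality and $\|B\|_{\rm F}\le\sqrt m\,\|B\|$ give $\chi^2\le m\,\mathbb E|\Gamma|$. Since $\mathbb E\Gamma\ge0$, we have $\mathbb E|\Gamma|\le2\,\mathbb E\Gamma_+$. Therefore
$$\chi^2\le2m/n+2(m\mu^2-1)_+\to0.\qquad□$$

**Corollary 5.2.** *Theorem 1.3 holds in each of the following cases.*

1. *The coordinates of $\sqrt m\,X$ are six-wise independent fair signs. For instance, $X$ may be a random column of the dictionary with $O(m^3)$ atoms given by a dual BCH code.*
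2. *$X=Z/\|Z\|$, where $Z$ is any centered isotropic log-concave vector.*

*Proof.* In the first case, $\mathbb E\langle v,X\rangle^6\le15m^{-3}\|v\|^6$ and $\chi^2\le2/m$.

In the second, $Z$ satisfies a Poincaré inequality with constant $O(\log m)$ [16]. Hence $\operatorname{Var}\langle Z,BZ\rangle=O(m\log m)$ whenever $\|B\|\le1$, which gives $\chi\to0$. The same inequality implies exponential concentration [13], so $\mathbb P(\|Z\|\le\sqrt m/2)$ decays faster than any power of $m$. The marginals of $Z$ have bounded sixth moments, and the moment hypothesis follows. □

Theorem 1.2 is a one-sided comparison, and it has no counterpart for maxima. For sign columns, aligning $x\in\{\pm1\}^k$ with one row, as in the retrieval states of the Hopfield model [14], gives $\|\Psi x\|\ge k/\sqrt m$. By Chevet's inequality, the expected Gaussian maximum is at most $\sqrt{2/\pi}\,k/\sqrt m+\sqrt k$, which is smaller when $\alpha$ is large.

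We have not obtained useful rates of convergence. We also do not know whether Theorem 1.3 extends, with sampling without replacement, to all the dictionaries of Corollary 5.1.
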